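# Countries' Survival in Mixed Equilibria of the Power Allocation Game Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the power allocation game, countries divide their power among supporting friends, attacking adversaries and keeping a reserve. Li, Morse, Liu and Başar asked in which environments a country survives in every equilibrium, and gave sufficient conditions for pure equilibria. This paper treats the question for mixed equilibria. Power is divisible, and each country puts its own survival first and then counts its surviving friends and its adversaries that are not safe. Along affine families of power vectors with integer coefficients, the sets on which a given country survives in every mixed equilibrium are shown to be exactly the $\Pi^1_1$ (effectively coanalytic) sets. Hence there is a fixed two-bloc network on which survival is undecidable, indeed $\Pi^1_1$-complete, for integer powers. There is also one on which the real power vectors that guarantee survival do not form a Borel set.

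## I. Introduction

The *power allocation game* (PAG) was introduced by Li and Morse [1] as a model of conflict on a network of friendly and adversarial relations. Each country distributes its power over its relations, and it survives if its total support is at least the total threat against it.

Li, Morse, Liu and Başar [2] asked when survival is assured. They identified environments in which a country survives in all pure equilibria, environments in which it is safe in at least one, and environments in which its fate is uniquely predicted. Their conditions are linear inequalities among the countries' powers. How far can such conditions be improved, and what would a necessary and sufficient one look like?

For pure strategies the question is a finite one. Li, Yue, Liu and Morse [3] described the pure equilibria by linear inequalities and gave algorithms for generating them. Zhang, Li and Mei [4] completed the preferences of [1] by letting each country count the goals it achieves. With integer allocations, they proved that some pure equilibrium lets every country survive. Yet leaving an opponent uncertain is a basic instrument of strategy [5], and equilibria of the related Colonel Blotto game are typically mixed [6]. Example 1 below exhibits a country that survives in every pure equilibrium and is unsafe with probability one in a mixed equilibrium. A guarantee of survival should therefore cover mixed equilibria too.

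Questions about mixed equilibria of finite games are hard but decidable. Computing an equilibrium of a discrete multiplayer Blotto game is PPAD-hard [7], and many decision problems about equilibria are complete for the existential theory of the reals [8], [9]. The universality theorems of Datta [10] and Vigeral [11] realize algebraic and compact semialgebraic sets through equilibria of finite games. Undecidability is known for games of infinite duration, where successive rounds simulate a machine [12].

The PAG has a single round, and none of these works treats its mixed equilibria. This paper proves a universality theorem for them, with the real allocations of [2] and the preferences of [4]. *A subset of $[0,1]^d$ is the set on which a country survives in every mixed equilibrium, for some network and some affine family of powers with integer coefficients, if and only if it is $\Pi^1_1$.* It follows that the mixed versions of all three questions of [2] are undecidable. This is so on one fixed network, for countries that have no friend and only one adversary.

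The proof turns the condition that no adversary is tempted to attack into a system of equations between probability distributions. A single distribution then holds an entire infinite computation. The borrowed ingredients are counter machines [13], the connection between unbounded nondeterminism and $\Sigma^1_1$ sets [14], [15], and joint mixability [16]. The handling of digits through sums of sets is in the spirit of Jeż and Okhotin [17].

Section II recalls the game. Section III relates survival to a deterrence problem, and Section IV studies what deterrence problems can express. Section V proves the main theorem and its consequences.

## II. The Power Allocation Game

An *environment graph* $\mathbb G$ on $n$ countries gives each country $i$ disjoint sets $\mathcal F_i$ of friends and $\mathcal A_i$ of adversaries, neither containing $i$. Both relations are symmetric. The graph has *two blocs* if the countries can be split into two groups with all friend relations inside the groups and all adversary relations between them.

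Country $i$ has power $p_i>0$. A pure strategy is a nonnegative real vector $(u_{ij})_j$, supported on $\{i\}\cup\mathcal F_i\cup\mathcal A_i$, with sum $p_i$. The *margin* of $i$ is its total support minus its total threat, as these are defined in [2]:

$$
s_i=p_i+\sum_{j\in\mathcal F_i}(u_{ji}-u_{ij})-\sum_{j\in\mathcal A_i}u_{ji}. \tag{1}
$$

Country $i$ is *safe*, *precarious* or *unsafe* according as $s_i$ is positive, zero or negative. It *survives* if $s_i\ge0$.

The *goals* of a country are that each of its friends survive and that each of its adversaries not be safe. Throughout the paper the utility of $i$ is

$$
v_i=n\,\mathbf 1\{s_i\ge0\}+\sum_{j\in\mathcal F_i}\mathbf 1\{s_j\ge0\}+\sum_{j\in\mathcal A_i}\mathbf 1\{s_j\le0\}. \tag{2}
$$

It represents the preferences of [4] and satisfies both axioms of [2]. By (1), a country without friends cannot affect its own margin, so it simply maximizes the expected number of goals it meets. Multiplying all powers by a positive constant only rescales the game.

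A mixed strategy is a Borel probability measure on pure strategies, and countries randomize independently. An *equilibrium* is a profile of mixed strategies from which no country can deviate to a higher expected utility. A country *survives absolutely* if it survives with probability one in every equilibrium.

As in the integer game of [4], there is always a pure equilibrium in which everyone survives. Take the countries in any order. Let each attack as many previously unattacked adversaries $j$ as it can afford, with exactly $p_j$ each, and hold the rest in reserve. Nobody is unsafe. Each choice remains optimal, because later choices only shrink the set of unattacked adversaries.

For pure equilibria, survival is expressed by a quantified Boolean combination of linear inequalities. Eliminating the quantifiers gives a decidable criterion made of finitely many linear inequalities in $p$.

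## III. Survival and Deterrence

This section shows that a country's survival can depend on whether attacks are deterred in a distant part of the network.

*Example 1.* Consider the following environment.

1. Countries: $t,z,e$, a raider, two decoys, three posts, three patrons and a defender.
2. Powers: $p_t=34$, $p_z=2$ and $p_e=35$. The raider has $18$, each decoy $9$, each post $1$, each patron $4$ and the defender $3$.
3. Relations: each post is a friend of the defender and of its own patron. The raider is an adversary of the posts and the decoys. Country $e$ is an adversary of $t$, $z$, the patrons and the decoys.
4. Preferences: the utility (2).

Country $e$ is willing to overwhelm $t$ only if the patrons and decoys are not safe anyway. The patrons must then hand their power to the posts, and the raider must stay occupied with the decoys. If the defender's allocation is predictable, the raider prefers to make all three posts precarious. If the defender assigns $0,1,2$ to the posts in a uniformly random order, the raider gains nothing by leaving the decoys. By Theorem 1 below, $t$ survives in every pure equilibrium but is unsafe with probability one in a mixed one.

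To generalize the example, define a *deterrence problem* by the following finite data:

- a set $J$ of *posts*;
- a set of *defenders* $k$, each with a budget $b_k>0$ and a set $J_k\subseteq J$;
- a list of *tests*, each consisting of three distinct posts $j_1,j_2,j_3$ and a real threshold $c$.

A *solution* gives each defender a nonnegative random vector $(Z_{kj})_{j\in J_k}$ with sum at most $b_k$. The vectors of different defenders are independent. With $Z_j=\sum_k Z_{kj}$, every test must satisfy

$$
\sum_{l=1}^3\Pr(Z_{j_l}>x_l)\ge1\qquad\text{for all real }x_1,x_2,x_3\text{ with }x_1+x_2+x_3\le c. \tag{3}
$$

The inequality is automatic if some $x_l<0$.

Fix an integer $L\ge4$ that exceeds $|c|$ for every test. The *associated environment* has the following countries and no further relations.

1. Each defender $k$ has power $b_k$ and is a friend of the posts in $J_k$.
2. Each post $j$ has power $1$. It also has a friend $j'$ of power $L-1$, its *patron*.
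3. Each test has a *raider* of power $3L+c$. The raider is an adversary of the three posts of the test and of two *decoys* of its own, each of power $(3L+c)/2$.
4. A country $e$ is an adversary of all patrons, all decoys, and two further countries $t$ and $z$. With $\Lambda$ equal to $L|J|$ plus the total power of the decoys,
$$p_e=\Lambda+2,\qquad p_t=\Lambda+1,\qquad p_z=2.$$

The graph has two blocs, one of which consists of $e$ and the raiders. Example 1 is the case of one defender and one test, with $b_k=c=3$ and $L=5$.

**Theorem 1.** *In the associated environment, $t$ survives absolutely exactly when the deterrence problem has no solution. More precisely, the following are equivalent:*

*(a) the deterrence problem has a solution;*

*(b) in some equilibrium, almost surely, $t$ is the only unsafe country and $z$ is safe;*

*(c) in some equilibrium, $t$ is unsafe with positive probability;*

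*(d) in some equilibrium, $z$ is safe with positive probability.*

*If the equilibrium in (c) or (d) is pure, there is a deterministic solution.*

*Proof:* Let $N$ be the total number of patrons and decoys, so that $e$ has $N+2$ goals.

(a)⇒(b). Let the defenders play the solution, and let each patron give all its power to its post. Let each raider and each of its decoys attack one another with the decoy's full power. Let $e$ attack $t$ with all its power, and let $t$ and $z$ attack $e$ with $\Lambda+1$ and $1$ respectively. All remaining power is held in reserve.

Then $s_t=-1$ and $s_z=2$. Post $j$ has margin $L+Z_j$, the defenders survive, and every other country is precarious. Apart from $t$, $e$ and the raiders, every country has its highest possible utility. Country $t$ meets its only goal and cannot affect its own margin. Country $e$ meets $N+1$ goals, and it cannot meet all of them because $p_t+p_z>p_e$.

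A raider meets two goals. Consider a deviation that allocates $y_1,y_2,y_3$ to its posts.

- If it meets both decoy goals, nothing is left for the posts.
- If it meets exactly one, then $y_1+y_2+y_3\le(3L+c)/2<2L$. At most one post receives $L$ or more, so at most two goals are met.
- If it meets neither, its expected number of goals is $\sum_l\Pr(Z_{j_l}\le y_l-L)$. This is at most $2$ by (3).

The profile is therefore an equilibrium.

(b)⇒(c) is clear. For (c)⇒(d), note that $t$ is unsafe only if $u_{et}>\Lambda+1$. In that case $u_{ez}<1$ and $z$ is safe.

(d)⇒(a). Country $e$ can guarantee $N+1$ goals by attacking each patron with $L$, each decoy with the decoy's power, and $z$ with $2$. Almost every pure strategy that $e$ uses is a best response, so by (d) some best response $u_e$ has $u_{ez}<2$. This strategy misses the goal at $z$. It must therefore meet all the other goals almost surely. In particular $u_{et}\ge\Lambda+1$, which leaves at most $1$ for the patrons and decoys together.

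It follows that, almost surely, $u_{j'j}-u_{jj'}\ge L-2$ for every post $j$, and the raiders together spend at most $1$ on posts. A post gives at most $1$ to its defenders, so (1) yields $s_j\ge L-3>0$. The margins of posts do not involve the strategy of $e$. Thus every post is almost surely safe in the equilibrium, and each raider meets at most two goals.

Put $Z_{kj}=u_{kj}$, and take $x_l\ge0$ with $x_1+x_2+x_3\le c$. The raider of the test can attack $j_l$ with $L+x_l$, after which $s_{j_l}\le Z_{j_l}-x_l$. This deviation is not profitable, so $\sum_l\Pr(Z_{j_l}\le x_l)\le2$, which is (3). In a pure equilibrium the $Z_{kj}$ are constants. ∎

## IV. The Expressive Power of Deterrence

### A. Systems of Laws

A *law* is a compactly supported Borel probability measure on $\mathbb R$. A *system* with parameter $\alpha\in[0,1]^d$ consists of an integer $M\ge1$, finitely many unknown laws on $[-M,M]$, and finitely many constraints of the following kinds. Here $\mu,\nu,\lambda$ are unknowns, not necessarily distinct.

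- **(C1)** $\mu$ is concentrated on $[a,\infty)$, or on $(-\infty,a]$, where $a$ is a rational number or a coordinate of $\alpha$.
- **(C2)** There are random variables $X\sim\mu$, $Y\sim\nu$, $Z\sim\lambda$ with $X+Y+Z=0$.
- **(C3)** The same holds with $X$ and $Y$ independent.
- **(C4)** $\mu$ is atomless.
- **(C5)** For a given rational $c>0$: $\mu$ is atomless, and its distribution function satisfies $F(x)+F(y)+F(z)\ge1$ whenever $x+y+z\ge-c$.

**Lemma 1.** *For every system there is a deterrence problem that is solvable for the same values of $\alpha$. Its budgets and thresholds are affine in $\alpha$ with rational coefficients, and its other data do not depend on $\alpha$.*

*Proof:* Add constraints (C1) that confine every unknown to $[-M,M]$. Fix an integer $M'$ larger than $M$ and than every value of $|a|$ in (C1).

*Step 1: sources and signals.* A *source* is a random vector whose coordinates sum to zero and obey prescribed lower bounds. These bounds are $-M'$ unless stated otherwise. Different sources are independent. Each constraint receives its own sources and its own *terms*, some of which are labeled by unknowns:

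| Constraint | Sources | Terms |
|---|---|---|
| (C1) | $(X,-X)$, with the bound $X\ge a$ or $-X\ge-a$ | $X$, labeled $\mu$; $-X$, unlabeled |
| (C2) | $(X,Y,Z)$ | $X,Y,Z$, labeled $\mu,\nu,\lambda$ |
| (C3) | $(X,-X)$ and $(Y,-Y)$ | $X,Y,-X-Y$, labeled $\mu,\nu,\lambda$ |
| (C4) | $(X,-X)$ | $X$, labeled $\mu$; $-X$, called *bare* |
| (C5) | three sources as for (C4) | as for (C4), for each source |

Each term $T$ that is not bare receives a further *noise* source $(W,-W)$. The *signals* are the sums $T+W$, the coordinates $-W$, and the bare terms. Every coordinate of every source occurs in exactly one signal, and no signal contains two coordinates of the same source. Require that:

- **(R1)** all signals be atomless;
- **(R2)** all signals $-W$ have the same law, and signals $T+W$ with the same label have the same law;
- **(R3)** the bare terms $T_1,T_2,T_3$ of each constraint (C5) satisfy $\sum_l\Pr(T_l>x_l)\ge1$ whenever $\sum_lx_l\le c$.

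A solution of the system gives such sources, with all coordinates in $[-M',M']$, if each $W$ is taken uniform on $[-1,1]$.

Conversely, suppose (R1)–(R3) hold. All noises have one compactly supported law. Its characteristic function is entire, and hence nonzero on a dense subset of $\mathbb R$. It can therefore be cancelled in (R2), so terms with the same label have the same law. These laws solve the system.

*Step 2: defenders and posts.* Make a second copy, the *mirror*, of the whole arrangement of sources and signals, with all lower bounds equal to $-M'$. Write $Y_j$ for the original signals and $\bar Y_j$ for their mirrors. Introduce one post for each signal, and one idle post that has no defenders.

A source with lower bounds $a_l$ becomes a defender with budget $-\sum_la_l>0$. Its $l$th coordinate is read as $a_l$ plus its allocation to the post of the signal containing that coordinate. Each signal is then the total allocation to its post plus a known constant. The budget says that the coordinates of each source have sum *at most* zero.

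The idle post contributes $\mathbf 1\{x_3<0\}$ to (3). With the appropriate threshold, a test on the posts of $Y_j$ and $\bar Y_k$ and the idle post therefore says that $\Pr(Y_j>x)+\Pr(\bar Y_k>y)\ge1$ whenever $x+y\le0$. Equivalently,

$$
\Pr(Y_j\le x)\le\Pr(-\bar Y_k<x)\qquad\text{for all }x. \tag{4}
$$

Impose (4) whenever $j=k$, and for every ordered pair of signals that (R2) equates. Impose also (R3), which already has the form of a test.

If the system has a solution, use the sources of Step 1, and let the mirror sources be independent copies of their negatives. Then (4) holds with equality, since the signals are atomless.

Conversely, take a solution of the deterrence problem. By (4), $Y_j$ stochastically dominates $-\bar Y_j$, so $\mathbb EY_j+\mathbb E\bar Y_j\ge0$ for every $j$. The budgets give $\sum_j(\mathbb EY_j+\mathbb E\bar Y_j)\le0$. Equality must hold throughout. Hence every source has sum zero almost surely. Moreover $Y_j$ and $-\bar Y_j$ have the same law, because one dominates the other and their means agree. Now (4) with $j=k$ gives (R1), and its other instances give (R2). By Step 1 the system is solvable. ∎

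### B. Definable Relations

A relation among laws is *definable* if, for every integer $M$, there is a system whose solutions, after auxiliary unknowns are dropped, are exactly the tuples of laws on $[-M,M]$ in the relation. Conjunctions of definable relations are definable. So is the result of existentially quantifying a law on an interval that depends only on $M$. Every auxiliary law below is of this kind.

For $X\sim\mu$, write $D_r\mu$ for the law of $rX$ and $\check\mu$ for the law of $-X$. Write $\lambda\in\mu\oplus\nu$ if $\lambda$ is the law of $X+Y$ for some $X\sim\mu$ and $Y\sim\nu$, possibly dependent.

Constraints (C1) define the point masses $\delta_a$, and (C2) with $\lambda=\delta_0$ defines reflection. The relations $\lambda\in\mu\oplus\nu$ and $\lambda=\mu*\nu$ are therefore definable. So are their versions with several summands, since couplings can be glued along a common marginal.

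**Lemma 2.** *For rational $h>0$, the law $(\delta_{-h}+\delta_h)/2$ is definable.*

*Proof:* Require $\mu$ and $\omega$ to be symmetric laws on $[-h,h]$, $\omega$ to be atomless, and $\mu*\omega$ to satisfy (C5) with $c=2h$. By scaling assume $h=1$. If $\mu=(\delta_{-1}+\delta_1)/2$ and $\omega$ is uniform, then $\mu*\omega$ is uniform on $[-2,2]$ and satisfies (C5).

Conversely, let $X\sim\mu$ and $W\sim\omega$ be independent. Let $F$ be the distribution function of $V=X+W$. Symmetry and (C5) give, for all $x$ and all $\ell>0$,

$$
\Pr(x\le V\le x+\ell)=1-F(x)-F(-x-\ell)\le F(\ell-2)=\Pr(V>2-\ell). \tag{5}
$$

Thus $\Pr(V>2-\ell)>0$ for every $\ell>0$. So $1$, and by symmetry $-1$, lies in the supports of both $\mu$ and $\omega$.

Four unit intervals cover $[-2,2]$, so (5) gives $\Pr(V>1)\ge1/4$. But $V>1$ requires $X>0$ and $W>0$, an event of probability at most $1/4$. Hence $\Pr(X>0)=\Pr(W>0)=1/2$, and $V>1$ almost surely on that event. By (5), every unit interval carries mass at most $1/4$.

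Let $b$ and $w$ be the essential infima of $|X|$ and $|W|$. Independence gives $b+w\ge1$. Since $\omega$ is atomless, $w<1$, and so $b>0$. On the event $X>0>W$, which has probability $1/4$,

$$V\in[b-1,1-w]\subseteq[b-1,b].$$

This event uses all the mass allowed in $[b-1,b]$. So, almost surely, $V$ avoids this interval when $X<0<W$. If $b<1$, the interval has $0$ in its interior, and the event that $X$ is near $-1$ and $W$ is near $1$ gives a contradiction. Therefore $|X|=1$ almost surely. ∎

**Lemma 3.** *The following relations are definable:*

*(a) the equality of measures $\mu_1+\dots+\mu_r=\nu_1+\dots+\nu_r$;*

*(b) $\mu$ and $\nu$ have the same first and second moments;*

*(c) $\nu=D_r\mu$, for a given rational $r$;*

*(d) $\mu$ is concentrated on $(0,\infty)$.*

*Proof:* (a) It suffices to define $\lambda=(\mu+\nu)/2$. Both sides of (a) can then be padded with copies of $\delta_0$ until their length is a power of two, and averaged.

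After a translation, $\mu,\nu,\lambda$ are laws on $[1,H]$ for an integer $H$. Call a law $\theta$ on $[0,H]$ *light* if $(\delta_0+\delta_H)/2\in\theta\oplus\eta$ for some law $\eta$ on $[0,H]$. This property is definable by Lemma 2, and it implies $\theta(\{0\})\ge1/2$.

Suppose $T\sim\theta$ and $T'\sim\theta'$ have light laws and $T+T'\sim\lambda$. The events $T=0$ and $T'=0$ are almost surely disjoint, so exactly one of them occurs. Hence $\theta+\theta'=\lambda+\delta_0$. Now require light laws $\theta,\theta'$ with

$$\mu\in\theta\oplus\theta,\qquad\nu\in\theta'\oplus\theta',\qquad\lambda\in\theta\oplus\theta'.$$

Then $2\theta=\mu+\delta_0$ and $2\theta'=\nu+\delta_0$, so $\lambda=(\mu+\nu)/2$.

Conversely, suppose $\lambda=(\mu+\nu)/2$, and define $\theta,\theta'$ by these formulas. They are light, as is seen by adding $(H-T)\mathbf 1\{T>0\}$ to $T$. Each of the three couplings is obtained by letting a fair coin decide which summand is zero.

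(b) Let $\mu,\nu$ be laws on $[-M,M]$, and put $N=2M^2$. Require laws $\rho$ on $[0,2]$ and $\kappa,\kappa'$ on $[-M,M]$ such that

$$
(\mu-\nu)*\rho=N(\delta_0-\delta_1)*(\delta_0-\delta_1)*(\kappa-\kappa'). \tag{6}
$$

After expansion and rearrangement, (6) has the form (a), with $4N+1$ laws on each side. The Fourier transform of its right side vanishes to order at least three at the origin. So (6) forces the first two moments of $\mu$ and $\nu$ to agree.

Conversely, suppose they agree, and set $g(x)=\int(x-y)_+\,d(\mu-\nu)(y)$. Equality of the means makes $g$ vanish outside $[-M,M]$. Equality of the second moments then gives $\int g=0$. Since $|g|\le2M$, the positive and negative parts of $g$ have a common mass of at most $N$. Adding the same multiple of $\delta_0$ to both writes $g\,dx$ as $N(\kappa-\kappa')$.

Let $\upsilon$ be uniform on $[0,1]$. In the sense of distributions, $g''=\mu-\nu$ and $\upsilon'=\delta_0-\delta_1$. Thus (6) holds with $\rho=\upsilon*\upsilon$.

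(c) It suffices to treat a positive integer $r$. Require $\nu$ to be the law of a sum $X_1+\dots+X_r$ with each $X_i\sim\mu$. Require also that $\nu*\check\nu$ have the same first two moments as the $r^2$-fold convolution of $\mu*\check\mu$. This says that $\operatorname{Var}\nu=r^2\operatorname{Var}\mu$. Since

$$\sum_{i<j}\mathbb E(X_i-X_j)^2=r^2\operatorname{Var}\mu-\operatorname{Var}\nu,$$

the two requirements hold exactly when $\nu=D_r\mu$.

(d) Require $\mu\in\nu\oplus\nu'$, with $\nu,\nu'$ on $[0,M]$ and $\nu$ atomless. Then $\mu$ is concentrated on $(0,\infty)$. Conversely, write $X>0$ as $UX+(1-U)X$, with $U$ independent of $X$ and uniform on $[0,1]$. ∎

### C. Definable Sets

A bounded Borel set $S\subset\mathbb R$ is *definable* if the property $\mu(S)=1$ is definable. The set may depend on numbers $\beta$ that enter the system as point masses $\delta_\beta$. In that case one system must serve for all values of these numbers under consideration.

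Rational singletons and $\{\beta\}$ are definable. The following operations preserve definability.

- *Intersection*, by conjunction.
- *Multiplication by a rational* and *intersection with* $(0,\infty)$, by Lemma 3.
- *The sum* $S+T$, when both sets are countable or one is a singleton. In these cases $\mu(S+T)=1$ exactly when $\mu\in\theta\oplus\theta'$ for some laws with $\theta(S)=\theta'(T)=1$.
- *The union of two nonempty sets.* Require $\mu+\nu=\theta+\theta'$ with $\theta(S)=\theta'(T)=1$. This implies $\mu(S\cup T)=1$. Conversely, complete $\mu|_S$ and $\mu|_{T\setminus S}$ to laws by adding mass at a point of $S$ and at a point of $T$. The added masses form $\nu$.

Let $K=256$ and $\mathbb N=\{0,1,2,\dots\}$. For $A\subseteq\mathbb N$ put

$$
C=\Big\{\sum_{a\ge0}\varepsilon_aK^{-a}:\varepsilon_a\in\{0,1\}\Big\},\qquad P_A=\{K^{-a}:a\in A\},\qquad P=P_{\mathbb N}.
$$

Write $x[a]$ for the digit $\varepsilon_a$ of $x\in C$. For $\beta\in K^{-1}C$ and $b\in\{0,1\}$, let

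$$A_b(\beta)=\{0\}\cup\{a\ge1:\beta[a]=b\}.$$

**Lemma 4.** *The sets $C$, $P$, $P_{A_0(\beta)}$ and $P_{A_1(\beta)}$ are definable.*

*Proof:* For $C$, require laws $\lambda,\nu$ on $[0,2]$ and $\eta$ on $\{0,1\}$ with

$$\lambda=\tfrac12(\mu+\nu),\qquad\lambda\in\eta\oplus D_{1/K}\nu.$$

Let $f$ be the distance to the compact set $C$. Since $\{0,1\}+K^{-1}C=C$, we have $f(\varepsilon+y/K)\le f(y)/K$ for $\varepsilon\in\{0,1\}$. Hence

$$\int f\,d\lambda\le\frac1K\int f\,d\nu\le\frac2K\int f\,d\lambda.$$

Thus $\lambda(C)=1$, and so $\mu(C)=1$. Conversely, if $\mu(C)=1$, let $\mu_k$ be the image of $\mu$ under $k$ iterations of the shift $x\mapsto K(x-x[0])$. Take $\lambda=\sum_{k\ge0}2^{-k-1}\mu_k$, and let $\eta$ and $\nu$ be the laws of the leading digit and of the shift under $\lambda$.

The remaining sets are given by

$$
P=C\cap(K-1)C\cap(0,\infty),\qquad P_{A_0(\beta)}=P\cap(C-\beta),\qquad P_{A_1(\beta)}=P\cap(1+\beta-C).
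$$

Base-$K$ expansions with digits at most $2$ are unique, which gives the last two identities at once. For the first, suppose $x,y\in C$ and $x+y=Ky$. Comparing digits gives $y[0]=0$ and $y[a+1]=y[a]+x[a]$, so $x$ has at most one nonzero digit. Conversely, $K^{-a}=(K-1)\sum_{k>a}K^{-k}$. ∎

## V. Predictions for Survival

### A. Infinite Computations

A *digit tuple* of $\alpha\in[0,1]^d$ is a family of numbers $\beta_{ij}\in K^{-1}C$ with

$$\alpha_i=\sum_{j=0}^72^j\beta_{ij},\qquad i=1,\dots,d.$$

Digit tuples correspond to choices of binary expansions of the $\alpha_i$. The digit $\beta_{ij}[a]$ is the binary digit of $\alpha_i$ in position $8a-j$.

A *configuration* is a vector $c=(c_0,c_1,c_2,c_3)\in\mathbb N^4$, consisting of a state $c_0$ and three counters. A *machine* is a nonempty finite list of instructions $(q,q',i,R)$. Here $q\ne q'$ are states, $i\in\{1,2,3\}$, and $R$ is one of the following relations:

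1. a guarded increment $\{(a,a+1):a\in A\}$, where $A$ is $\mathbb N$, $\{0\}$, or $A_b(\beta)$ for a specified entry $\beta$ of the digit tuple;
2. the decrement $\{(a+1,a):a\in\mathbb N\}$;
3. the guess $\mathbb N^2$.

The instruction allows the step $c\to c'$ if $c_0=q$, $c'_0=q'$, $(c_i,c'_i)\in R$, and the other two counters are unchanged. Runs start at $c^0=(0,0,0,0)$.

**Lemma 5.** *For every machine there is a system that is solvable at $\alpha$ exactly when the machine has an infinite run for some digit tuple of $\alpha$.*

*Proof:* Introduce laws $\mu_{ij}$ on $K^{-1}C$ with

$$\delta_{\alpha_i}=D_1\mu_{i0}*D_2\mu_{i1}*\dots*D_{128}\mu_{i7}.$$

Variances add under convolution, so the solutions are exactly the point masses $\delta_{\beta_{ij}}$ of digit tuples.

Encode a configuration by

$$\langle c\rangle=\sum_{i=0}^34^{-i}K^{-c_i}=\sum_{i=0}^34^{-(4c_i+i)}.$$

The set of codes $\Omega=P+P/4+P/16+P/64$ is countable and definable. Let $\Delta=\{\langle c'\rangle-\langle c\rangle:c\to c'\}$. An instruction contributes the set $K^{-q'}-K^{-q}+4^{-i}E$ to $\Delta$, where $E$ is $(K^{-1}-1)P_A$, $(1-K^{-1})P$ or $P-P$ according to its type. These sets are nonempty, so $\Delta$ is definable.

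We claim that $\langle c'\rangle-\langle c\rangle\in\Delta$ implies $c\to c'$. Indeed, $\langle c'\rangle+\langle g\rangle=\langle c\rangle+\langle g'\rangle$ for some step $g\to g'$. Both sides are finite base-$4$ expansions with digits at most $2$. The positions congruent to $i$ modulo $4$ show that $\{c'_i,g_i\}=\{c_i,g'_i\}$ as multisets. So $(c_i,c'_i)=(g_i,g'_i)$ wherever $g_i\ne g'_i$, and $c_i=c'_i$ elsewhere. Every instruction changes the state, and every instruction other than a guess changes its counter. The instruction that allows $g\to g'$ therefore allows $c\to c'$.

Finally, require laws $\lambda,\nu$ on $\Omega$ and $\eta$ on $\Delta$ with

$$
\nu\in\lambda\oplus\eta,\qquad\lambda=\tfrac12\big(\delta_{\langle c^0\rangle}+\nu\big). \tag{7}
$$

Given an infinite run $c^0\to c^1\to\cdots$, draw $k\ge0$ with probability $2^{-k-1}$. The laws $\lambda,\nu,\eta$ of $\langle c^k\rangle$, $\langle c^{k+1}\rangle$ and $\langle c^{k+1}\rangle-\langle c^k\rangle$ satisfy (7).

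Conversely, suppose (7) holds. Then $\langle c^0\rangle$ is an atom of $\lambda$. Since $\Omega$ is countable, the coupling joins every atom $\langle c\rangle$ of $\lambda$ to an atom $\langle c'\rangle$ of $\nu$ with $\langle c'\rangle-\langle c\rangle\in\Delta$. By the claim, $c\to c'$. Since $\lambda\ge\nu/2$, the code $\langle c'\rangle$ is again an atom of $\lambda$. Repeating this step gives an infinite run. ∎

### B. The Possible Survival Regions

A set $B\subseteq[0,1]^d$ is $\Sigma^1_1$ if there is a computable predicate $\Phi$ such that, for every $\alpha$ and every choice $\varepsilon$ of binary expansions of its coordinates,

$$
\alpha\in B\iff\exists f\in\mathbb N^{\mathbb N}\ \forall k\ \ \Phi(\varepsilon|k,\,f|k). \tag{8}
$$

Here $|k$ denotes the first $k$ entries. A set is $\Pi^1_1$ if its complement is $\Sigma^1_1$. Sets of integers are treated in the same way. A condition is *arithmetical* if it is obtained from a computable one by finitely many quantifiers over integers.

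The following standard facts will be used [18], [19]:

- The existence of an integer sequence that satisfies an arithmetical condition is a $\Sigma^1_1$ condition.
- There are $\Pi^1_1$-complete sets of integers, and they are not arithmetical.
- Some $\Pi^1_1$ subset of $[0,1]$ is not Borel.

**Theorem 2.** *For mixed equilibria under the utility (2), the possible regions of absolute survival are precisely the $\Pi^1_1$ sets. In other words, the following are equivalent for $S\subseteq[0,1]^d$:*

*(a) $S$ is $\Pi^1_1$;*

*(b) there are a graph $\mathbb G$, a country $t$, and an affine map $p:[0,1]^d\to(0,\infty)^n$ with integer coefficients such that $t$ survives absolutely at $p(\alpha)$ if and only if $\alpha\in S$.*

*When (a) holds, $\mathbb G$ can be chosen with two blocs and with a further country $z$, where $t$ and $z$ each have no friend and one adversary, so that:*

- *for $\alpha\in S$, in every equilibrium, almost surely $t$ survives and $z$ is not safe;*
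- *for $\alpha\notin S$, in some equilibrium, almost surely $t$ is the only unsafe country and $z$ is safe.*

*Proof:* Assume (a), and write the complement of $S$ in the form (8). Consider a program that, for $k=0,1,2,\dots$, reads $\varepsilon|k$, stops if $\Phi(\varepsilon|k,f|k)$ fails, and otherwise guesses $f(k)$. For any digit tuple of $\alpha$, it has an infinite run exactly when $\alpha\notin S$.

This program can be carried out by a machine. Two counters with increments, decrements and zero tests simulate any Turing machine [13]. A zero test is a branch between an increment guarded by $\{0\}$ and a decrement, each of which is then undone. The third counter exchanges numbers with the simulated storage one unit at a time. It receives the guesses, and it reads a digit in position $a\ge1$ by branching between the guards $A_0(\beta)$ and $A_1(\beta)$. A parity bit in the state ensures $q\ne q'$.

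Lemmas 5 and 1 now give a deterrence problem that is solvable exactly when $\alpha\notin S$. Choose one $L$ for all $\alpha\in[0,1]^d$. The associated environment has a fixed graph, and its powers are positive and affine in $\alpha$ with rational coefficients. Clear the denominators. Theorem 1 gives (b) and the additional assertions.

Now assume (b). Describe pure strategies by the fractions of power allocated. The strategy sets are then fixed simplices, and each margin is a polynomial with integer coefficients in $\alpha$ and the fractions. Code a mixed strategy by a sequence of finitely supported rational measures converging to it, whose $m$th and $(m+1)$st terms are within Wasserstein distance $2^{-m}$. Every mixed strategy has a code, and being a code is an arithmetical condition.

The Lipschitz functions $\phi_k(s)=\min\{1,\max\{0,1+ks\}\}$ decrease to $\mathbf 1\{s\ge0\}$. Replacing the indicators in (2) by $\phi_k(\pm s_j)$ gives functions $v_i^k$ that decrease to $v_i$. Let $E_{ik}$ be the expectation of $v_i^k$ under a coded profile. Let $B_{ik}$ be the maximum of this expectation over the pure deviations of $i$. Both numbers can be computed to any precision from $\alpha$ and the code.

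By monotone convergence, $\inf_kE_{ik}$ is the expected utility of $i$. For a decreasing sequence of continuous functions on a compact set, the maxima converge to the maximum of the limit. So $\inf_kB_{ik}$ is the best utility that $i$ can obtain by deviating. The profile is thus an equilibrium in which $t$ is unsafe with positive probability exactly when

$$\inf_kB_{ik}\le\inf_kE_{ik}\ \text{ for all }i,\qquad\text{and}\qquad\mathbb E\,\phi_k(s_t)<1\ \text{ for some }k.$$

This condition is arithmetical in $\alpha$ and the code. Hence the complement of $S$ is $\Sigma^1_1$. ∎

**Theorem 3.** *For mixed equilibria under the utility (2), the following hold.*

*(a) There is a fixed two-bloc graph on which, given positive integer powers, it is $\Pi^1_1$-complete to decide whether $t$ survives absolutely. On the same graph, it is $\Sigma^1_1$-complete to decide whether $z$ is safe with positive probability in some equilibrium.*

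*(b) On that graph it is undecidable whether the prediction for $t$ is unique, in the sense that $t$ cannot be safe with positive probability in one equilibrium and unsafe with positive probability in another.*

*(c) For some integer powers on that graph, $t$ is almost surely unsafe in some equilibrium. Yet it survives almost surely in every equilibrium that is a weak limit of a computable sequence of finitely supported rational profiles.*

*(d) There is a two-bloc graph for which the power vectors at which $t$ survives absolutely do not form a Borel set.*

*Proof:* (a) Let $\mathcal H$ be a $\Pi^1_1$-complete set of positive integers. Apply Theorem 2 to $S=[0,1]\setminus\{1/m:m\notin\mathcal H\}$, and write $p(\alpha)=a+\alpha b$. The vector $ma+b=m\,p(1/m)$ has positive integer entries. At this vector $t$ survives absolutely exactly when $m\in\mathcal H$, and $z$ can be safe exactly when $m\notin\mathcal H$. The upper bounds follow from the second half of the proof of Theorem 2, which is uniform in the powers. For $z$, use $\phi_k(-s_z)$ in place of $\phi_k(s_t)$.

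(b) In the pure equilibrium of Section II, let $e$ choose first and attack $z$, the patrons and the decoys. Then $t$ is safe. At the powers $ma+b$, the prediction for $t$ is therefore unique exactly when $m\in\mathcal H$.

(c) Along a weakly convergent computable sequence, $E_{ik}$, $B_{ik}$ and $\mathbb E\,\phi_k(s_t)$ converge to their values at the limit. So it is an arithmetical property of $m$ that some such sequence converges to an equilibrium in which $t$ is unsafe with positive probability. This property implies $m\notin\mathcal H$. Since $\mathcal H$ is not arithmetical, the property fails for some $m\notin\mathcal H$.

(d) Apply Theorem 2 to a non-Borel $\Pi^1_1$ set $S$. It is the preimage of the survival region under the continuous map $p$. ∎

## VI. Conclusion

With divisible power, mixed strategies and the utility (2), no algorithm decides whether a country's survival is assured. Nor can an exact criterion for every network be assembled from inequalities between continuous functions of the powers by countable conjunctions and disjunctions, since such a criterion would define a Borel set. Any decidable sufficient condition for survival in all mixed equilibria must miss some environments.

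The theorems do not apply to pure equilibria or to integer allocations, where the questions are decidable. The construction also uses exact linear relations among the powers, and its network is large. It remains open whether undecidability persists on instances whose answer is stable under small changes of the powers, and which classes of networks, such as trees, admit an exact test for survival in mixed equilibria.
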